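# Provable Limits of In-Tool Learning with Partial Names

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model that keeps facts in its weights needs a number of bits proportional to the number of facts, whereas a model that looks them up does not (Houliston et al., 2025). This separation assumes that each question spells out the database key in full. We determine what happens when a question shows only $j$ of the $\ell$ tokens of a name. Take $N=(\ell q)^{\kappa}$ random names over a vocabulary of size $q$, with $\kappa$ not an integer, and let $k=\lceil\kappa\rceil$. We prove that the counting lower bound improves by the factor $\binom{\ell}{k}/\binom{j}{k}$. The improved bound holds for every architecture. It also holds for tool-augmented models, unless their call budget is a constant fraction of the number of completions of the name. A Hebbian memory of degree $k$, which makes no calls, shows that the factor is optimal. Models that leave all values in the database need unboundedly more bits per fact, so the separation is reversed.

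## 1 Introduction

Houliston et al. (2025) compare two ways of recalling facts. A model that answers from its weights must spend a constant number of bits on each fact (their Theorem 3.2). A model with a database only has to copy the name from the question into a tool call, and its size need not grow with the number of facts (their Theorem 4.2).

Copying works because the question contains the exact key. Users, however, drop middle names and forget spellings. A partial name often still identifies one person, but an exact-match database rejects it. How many bits does a model then need, and how many does the tool save?

We answer both questions to first order. The cost of a fact is a staircase in the number of names. With five-token names and one token missing, the counting bound is multiplied by $5/4$, then $5/3$, $5/2$ and $5$, as the number of names passes $q$, $q^2$ and $q^3$. The tool does not lower any of these steps.

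| Bits per fact | Full names | Partial names |
|---|---|---|
| Values in the weights | $r(\alpha)$ | $\Lambda\, r(\alpha)$ |
| Values in the database only | $o(1)$ | unbounded |
| Values in both | $o(1)$ | $\Lambda\, r(\alpha)$ |

*Table 1. Cost of recall $\alpha$, with many attributes per name. Here $r$ is the rate–distortion function of one value and $\Lambda=\binom{\ell}{k}/\binom{j}{k}$. The last column is proved in this paper.*

**Contributions.**

1. We strengthen the parameter lower bound by the factor $\Lambda$ and extend it to models that make adaptive tool calls (Theorem 3.2).
2. We construct a tool-free memory that attains this bound as the number of attributes grows (Theorem 4.1).
3. We find the exact first-order cost of a model that must work for every assignment of values, as in the original definition of in-tool learning. It is superlinear in the number of facts (Theorem 5.1).

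**Related work.** Wang et al. (2026) and Guo and Li (2026) give rate–distortion bounds for factual recall and membership testing with exact keys. Zubić et al. (2026) study when tools add expressive power to recurrent models. With exact keys, retrieval structures store values without paying for the keys (Dietzfelbinger and Pagh, 2008).

Search from partial keys goes back at least to Rivest (1976). Tuncel (2009) and Indyk and Wagner (2018) bound the memory needed to *identify* an entry from a noisy copy. Our models only have to output its value, which is far cheaper. Panigrahy et al. (2010) and Andoni et al. (2016) study the recovery of a stored bit from a noisy key, but their bounds limit the number of memory probes. Our models may read all their weights.

The closest lower-bound method is that of Brown et al. (2021) and Feldman et al. (2025), who derive memorization bounds from strong data processing inequalities. For our queries the relevant inequality is Shearer's, and it gives the factor $\ell/j$. This is only the first step of the staircase, since $\Lambda\ge(\ell/j)^k$. We know of no earlier bound that reaches the higher steps. A staircase at polynomial loads is known for kernel regression (Ghorbani et al., 2021), where it comes from the restricted model class. Here it applies to all models.

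Our proofs borrow several ideas. We remove the tool with an encoding argument and a sample of frequent calls, as in Gennaro and Trevisan (2000) and Impagliazzo and Rudich (1989). Our regularity lemma adapts the increment arguments of Tao (2006a,b), and is related to the polynomial decompositions of De and Servedio (2014). The upper bound combines higher-order Hebbian memories (Baldi and Venkatesh, 1987) with rejection sampling (Harsha et al., 2010).

## 2 Setting

Logarithms are in base 2. A dataset $D=(Z_1,\dots,Z_N)$ is a list of independent uniform entries $Z_i=(X_i,U_i)$, each made of:

- a name $X_i\in\Sigma^\ell$, where $|\Sigma|=q\ge2$;
- a record $U_i\in\mathcal U=[v]^m$, which gives one of $v\ge2$ values to each of $m$ attributes.

We write $\nu$ for the law of an entry. There are $\#\mathrm{Facts}=mN$ facts.

**Query format.** A query is a uniform triple $(i,a,S)$, with $i\in[N]$, $a\in[m]$ and $S\subseteq[\ell]$ of size $j$. The model sees $a$, $S$ and the tokens of $X_i$ in $S$, as in "Where was Maria ∗ Okafor born?". It should output $U_{i,a}$. The partial name has $B=q^{\ell-j}$ completions.

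**Tool format.** A call submits a string $x\in\Sigma^\ell$. The database returns the whole record $U_i$ for the least $i$ with $X_i=x$, and we say that the call *hits* $i$. If there is no such $i$, it returns an error. A *model* is any deterministic procedure that answers a query after at most $T$ adaptive calls, where $T\ge1$. It is *tool-free* if it makes none.

**Definition 2.1 (Learner).** A learner is a possibly randomized map from $D$ to a model $\hat f$ in a class $\mathcal M$ fixed in advance. It *achieves recall $\alpha$* if $\hat f$ answers a random query correctly with probability at least $\alpha-o(1)$. The probability includes the draw of $D$.

An architecture with $P$ parameters of $b$ bits satisfies $bP\ge\log|\mathcal M|\ge I(\hat f;D)$. Our lower bounds are on the mutual information, and our upper bounds are on $\log|\mathcal M|$.

**Asymptotic regime.** We fix $m$, $v$ and $\alpha\in(1/v,1)$, and let $N\to\infty$ with
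$$N=(\ell q)^{\kappa+o(1)},\qquad k=\lceil\kappa\rceil,$$
where $\kappa>0$ is fixed and not an integer. We cover two cases:

- *short names:* $\ell$ and $j$ are fixed, with $k\le j<\ell$;
- *long names:* $\ell\to\infty$ and $j/\ell\to p\in(0,1)$, with $q$ arbitrary.

In both cases there is a constant $c>0$ such that, for large $N$,
$$Nq^{-j}\le q^{-c\ell}=o(1).\tag{1}$$
A partial name is therefore almost always unambiguous. We set
$$\Lambda=\lim\frac{\binom{\ell}{k}}{\binom{j}{k}},\qquad r(\alpha)=\log v+\alpha\log\alpha+(1-\alpha)\log\frac{1-\alpha}{v-1}.$$
For long names, $\Lambda=p^{-k}$. As $\alpha\to1$, $r(\alpha)$ tends to $\log v$, the cost per fact in the bound of Houliston et al.

## 3 Lower Bound with and without Tools

We use the Donsker–Varadhan inequality. For distributions $\mu,\mu_0$ on a finite set and any real function $\psi$,
$$\mathbb E_\mu\psi\le \mathrm{KL}(\mu\|\mu_0)+\log\mathbb E_{\mu_0}2^{\psi}.\tag{2}$$

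The first lemma limits the number of entries that a model can find. It counts hits on all entries, because one person's record could help to decode another's.

**Lemma 3.1 (Cost of a hit).** *Let $T=o(B)$. Ask $\hat f$ one random query about each entry, in random order, and let $J_t$ be the set of indices hit during the first $t$ queries. Then*
$$\mathbb E|J_N|\le(1+o(1))\frac{I(\hat f;D)}{\log(B/T)}+o(N).$$

*Proof.* Let $C_i$ be the set of $B$ completions of the partial name shown for entry $i$. Let $\mathcal E$ be the event that no string lies in more than $w$ of the sets $C_i$. By (1), $\Pr(\mathcal E^c)\le q^\ell(Nq^{-j})^w=o(1)$ for a large constant $w$.

Fix a model $f$, independently of $D$. Condition on the query triples, the records and the sets $C_i$, and suppose that $\mathcal E$ holds. The names are then independent, with $X_i$ uniform in $C_i$.

Suppose that $|J_N|\ge n$. Describe the first $n$ calls that hit a new index by their positions among the at most $NT$ calls. For each, also give a number in $[w]$ that selects the index hit among those $i$ for which $C_i$ contains the submitted string. From this description one can replay the run up to the $n$-th new hit, because every unlisted call either repeats a known name or returns an error. The description thus determines $n$ distinct indices and their names, so it is valid with probability at most $B^{-n}$. With $\theta=B/(Tw)$, we get
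$$\Pr(|J_N|\ge n)\le\binom{NT}{n}\Big(\frac wB\Big)^n\le\frac{(N/\theta)^n}{n!}.$$

Summing over $n$ and removing the conditioning gives $\mathbb E\,\theta^{\mathbf 1_{\mathcal E}|J_N|}\le e^N$ for every fixed $f$. Apply (2) to the law of the dataset and the query triples given $\hat f$, and average over $\hat f$:
$$\log\theta\cdot\mathbb E\big[\mathbf 1_{\mathcal E}|J_N|\big]\le I(\hat f;D)+N\log e .$$
The claim follows because $\theta\to\infty$ and $\Pr(\mathcal E^c)=o(1)$. ∎

**Theorem 3.2 (Parameter lower bound).** *Let $T=o(B)$. Every learner that achieves recall $\alpha$ satisfies*
$$bP\ \ge\ I(\hat f;D)\ \ge\ \big(\Lambda\, r(\alpha)-o(1)\big)\cdot\#\mathrm{Facts}.$$

*Proof sketch.* The full proof is in Appendix A.

*Removing the tool.* By Lemma 3.1, a model with $O(N)$ bits finds only $o(N)$ entries. We reveal those entries and obtain a tool-free model for the others.

*Splitting the model into features.* A regularity lemma expresses the model's answers through features attached to sets of positions. Each feature is nearly independent of the others at its level, given the features below it.

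*Low-order features do not predict the records.* Features of fewer than $k$ tokens have $O((\ell q)^{k-1})=o(N)$ degrees of freedom, too few to fit $N$ random records.

*High-order features are rarely visible.* A set of at least $k$ positions is fully shown with probability at most $1/\Lambda$. A generalized Hölder inequality turns this into the factor $\Lambda$. ∎

The condition $T=o(B)$ cannot be relaxed to $T=O(B)$, since trying every completion needs no knowledge of $D$.

The theorem also covers models that sample their outputs: fix a random seed that preserves the recall. In the same way it covers typos, where the $\ell-j$ tokens are silently replaced by uniform ones. A model for typos can be run on a partial name after filling the blanks from a suitable fixed string.

## 4 In-Weight Upper Bound

We now show that a model without tools attains the factor $\Lambda$.

**Theorem 4.1 (Matching upper bound).** *For every $\varepsilon>0$ and every sufficiently large fixed $m$, there is a class of tool-free models with*
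$$\log|\mathcal M|\le\big(\Lambda\, r(\alpha)+\varepsilon\big)\cdot\#\mathrm{Facts}$$
*for large $N$, and a learner for this class that achieves recall $\alpha$.*

*Proof.* Fix a small $\delta>0$ and $\alpha'\in(\alpha,1)$ close to $\alpha$.

*Compressing the records.* By the standard covering bound, there is a code in $\mathcal U$ with $M=2^{m(r(\alpha')+o_m(1))}$ words such that each record $u$ agrees with some codeword $c(u)$ on at least $\alpha'm$ attributes.

*Embedding the names.* Map $\Sigma$ to the vertices $e(\cdot)$ of a regular simplex on the unit sphere of $\mathbb R^{q-1}$. For $S\subseteq[\ell]$, define
$$\phi_S(x)=\binom jk^{-1/2}\bigoplus_{K\subseteq[\ell],\ |K|=k}\mathbf 1[K\subseteq S]\bigotimes_{t\in K}e(x_t),\qquad \phi=\phi_{[\ell]}.$$
If $|S|=j$, then $\|\phi_S(x)\|=1$ and $\langle\phi(x),\phi_S(x)\rangle=1$. Moreover $\|\phi(x)\|^2=\Lambda+o(1)$. For uniform $X$, the vector $\phi(X)$ has mean zero and covariance $\mathrm{Id}/n_0$, where $n_0=\binom jk(q-1)^k$. In our regime, $N/n_0\to0$.

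*Storing and reading.* Let $(\mathbf e_c)$ be the standard basis of $\mathbb R^M$, indexed by codewords, and let $A^2=2(1+\delta)\ln M$. Let $W_0$ have independent standard Gaussian entries, and set
$$W=W_0+\bar W,\qquad \bar W=A\sum_{i}\mathbf e_{c(U_i)}\,\phi(X_i)^\top .$$
On a query, the model computes $W\phi_S(X_i)$ and answers from the codeword with the largest coordinate.

This vector is the sum of $A\mathbf e_{c(U_i)}$, a standard Gaussian vector, and a contribution from the other entries. The last term has expected squared norm $A^2(N-1)/n_0=o(1)$. The maximum of $M$ standard Gaussians is at most $\sqrt{2\ln M}$ with probability $1-o_m(1)$. The recall is therefore at least $\alpha'(1-o_m(1))-o(1)$, which suffices for large $m$.

*Making the class finite.* In the expansion of $\|\bar W\|_F^2$, the diagonal terms sum to $A^2N(\Lambda+o(1))$. The off-diagonal terms have mean zero and total variance $O(N^2/n_0)=o(N)$. Let $\varrho_D$ be the density of $W$ given $D$, relative to the law of $W_0$. Then
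$$\ln\varrho_D(W)=\tfrac12\|\bar W\|_F^2+\langle W_0,\bar W\rangle .$$
Hence $\varrho_D(W)\le2^{n_1}$ with probability $1-o(1)$, where $n_1=(1+2\delta)\Lambda N\log M$.

Draw a list of $\lceil N2^{n_1}\rceil$ independent copies of $W_0$. The learner scans the list, accepts a matrix $W'$ with probability $2^{-n_1}\varrho_D(W')\,\mathbf 1[\varrho_D(W')\le2^{n_1}]$, and outputs the first one accepted. The joint law of $D$ and the output is within $o(1)$, in total variation, of the law of $(D,W)$. Some fixed list therefore achieves recall $\alpha$. Taking it as $\mathcal M$ gives $\log|\mathcal M|=n_1+O(\log N)$. This is the claimed bound for suitable $\delta$, $\alpha'$ and $m$. ∎

For short names with $j=k$, the factor is exact even for a single binary attribute, at recall $1-o(1)$. One can store a retrieval structure of $(1+o(1))N$ bits for each of the $\binom\ell k$ sets $S$ (Dietzfelbinger and Pagh, 2008). Theorem 3.2 with $\alpha\to1$ shows that sharing information between these structures saves only $o(N)$ bits.

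## 5 In-Tool Lower and Upper Bounds

In the query-based learnability of Houliston et al. (their Definition 4.1), one model must work for every assignment of values to the names. This is what allows the database to be edited without retraining. Accordingly, we call a learner *value-free* if it sees only $X_1,\dots,X_N$.

**Theorem 5.1 (Cost of in-tool learning).** *Let $T=o(B)$ and $\beta=(\alpha v-1)/(v-1)$. The least value of $\log|\mathcal M|$ for which a value-free learner achieves recall $\alpha$ is*
$$(\beta+o(1))\,N\log(B/T).$$

*Proof. Lower bound.* Let $\eta$ be the probability that a query about $i$ leads to a hit on $i$. Until such a hit, the run does not depend on $U_i$. The recall is therefore at most $\eta+(1-\eta)/v$, so $\eta\ge\beta-o(1)$. Since $\mathbb E|J_N|\ge\eta N$, Lemma 3.1 gives the bound.

*Upper bound.* We use an approximate membership filter (Carter et al., 1978). A model is a set $\mathcal F\subseteq\Sigma^\ell$. It submits up to $T$ completions that lie in $\mathcal F$ and answers from the first record returned. If none is returned, it answers 1.

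Let $\gamma=(T/B)/\log(B/T)$ and $n=\lceil\beta N\rceil$. Draw $\lceil N\gamma^{-n}\rceil$ independent sets, each containing every string independently with probability $\gamma$. The learner picks the first set that contains $X_1,\dots,X_n$. One exists with probability at least $1-e^{-N}$, and it contains every other string with probability $\gamma$.

Consider a query about $i\le n$. By (1) and Markov's inequality, with probability $1-o(1)$ no other entry matches the partial name and fewer than $T$ wrong completions lie in $\mathcal F$. The answer is then correct. Queries about $i>n$ are answered correctly with probability at least $1/v$. The recall is thus at least $\beta+(1-\beta)/v-o(1)=\alpha-o(1)$. Fixing a good list completes the proof. ∎

With one call, a value-free model pays about $\beta(\ell-j)\log q$ bits per name. This is $\Theta(\log N)$ for short names, and $N^{1/\kappa+o(1)}$ for long names over a fixed vocabulary. The tool-free model of Theorem 4.1 pays $O(1)$.

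## 6 Discussion

For partial names, the counting bound of Houliston et al. can be improved by the factor $\Lambda$, and by no larger factor that holds for all model classes and all $m$. Their in-tool upper bound does not extend to this setting. An exact-match database gives no first-order saving, and relying on it for all values costs more than memorizing them. To recover the benefit of tool use, the database itself must resolve partial names.

**Limitations.** Names and records are uniform and independent. The records have fixed length while $N$ grows; when they are much longer than $\log(B/T)$ bits, the filter of Theorem 5.1 is cheaper than memorization. The regularity argument gives no useful rate for the $o(1)$ in Theorem 3.2, and we ran no experiments at finite sizes. The lower bounds apply to transformers, but the matching constructions are abstract model classes with inefficient learners. Integer values of $\kappa$, and the exact factor for typos, remain open.

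## Appendix A: Theoretical Details

This appendix proves Theorem 3.2. We first reduce it to a statement about a single entry.

A function on $\Sigma^\ell$ has *degree less than $k$* if it is a sum of functions of fewer than $k$ tokens. These functions form a space of dimension at most $(\ell q)^{k-1}$. Let $\mathcal C_s$ be the family of sets
$$\{x:\ \mathbf 1[Q_t(x)\ge0]=\sigma_t\text{ for all }t\le s\}\times\{u\},$$
where each $Q_t$ has degree less than $k$, $\sigma\in\{0,1\}^s$ and $u\in\mathcal U$. For a distribution $\mu$ on entries, put
$$\mathrm{disc}_s(\mu)=\max_{C\in\mathcal C_s}|\mu(C)-\nu(C)|.$$
A sequence $\mu=\mu_N$ is *pseudorandom* if $\mathrm{disc}_s(\mu)\to0$ for every fixed $s$.

For a tool-free model $g$, let $\mathrm{acc}_\mu(g)$ be its probability of a correct answer when the entry is drawn from $\mu$ and $(a,S)$ is uniform. Define
$$\lambda(z)=\log v+z\log\alpha+(1-z)\log\frac{1-\alpha}{v-1}.$$
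This function is affine and increasing. It satisfies $\lambda(\alpha)=r(\alpha)$, and $\lambda\le\log v$ on $[0,1]$.

**Proposition A.1 (Single-entry bound).** *For every pseudorandom sequence $\mu$ and every sequence of tool-free models $g$,*
$$\mathrm{KL}(\mu\|\nu)\ge\Lambda\,m\,\lambda(\mathrm{acc}_\mu(g))-o(1).$$

### A.1 Proof of Theorem 3.2 from Proposition A.1

It suffices to treat subsequences along which $I(\hat f;D)=O(N)$.

▶ **Fact: the tool can be replaced by $o(N)$ revealed entries.**

By Lemma 3.1, $\mathbb E|J_N|\le\eta N$ for some positive $\eta=o(1)$. Since $\sum_t\Pr(J_t\ne J_{t-1})\le\eta N$, some $t\le\lceil\sqrt\eta N\rceil$ has $\Pr(J_t\ne J_{t-1})\le\sqrt\eta$. Put $J=J_{t-1}$ and $\Gamma=(\hat f,J,D_J)$, where $D_J=(Z_i)_{i\in J}$. Let $g$ be the tool-free model that runs $\hat f$ and answers its calls from $D_J$. It is determined by $\Gamma$.

On query $t$, the models $g$ and $\hat f$ agree unless $J_t\ne J_{t-1}$. Given $D$, $\hat f$ and the earlier queries, query $t$ is within total variation $(t-1)/N\le\sqrt\eta$ of a fresh query. Hence $g$ has recall at least $\alpha-o(1)$.

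Now define
$$\mu_\Gamma=\frac1N\Big(|J|\,\nu+\sum_{i\notin J}\mathrm{Law}(Z_i\mid\Gamma)\Big).$$
Let $\hat\nu$ be the empirical distribution of $D$. Then $\mu_\Gamma$ is within $|J|/N$ of $\mathbb E[\hat\nu\mid\Gamma]$ in total variation. In particular, $\mathbb E\,\mathrm{acc}_{\mu_\Gamma}(g)\ge\alpha-o(1)$.

▶ **Fact: $N\,\mathbb E\,\mathrm{KL}(\mu_\Gamma\|\nu)\le I(\hat f;D)+o(N)$.**

The divergence is convex, and it is superadditive relative to a product measure. These two properties give the first line below, and the chain rule gives the second:
$$\begin{aligned}N\,\mathbb E\,\mathrm{KL}(\mu_\Gamma\|\nu)&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(D_{J^c}\mid\Gamma)\,\big\|\,\nu^{J^c}\big)\\&\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(D\mid\hat f,J)\,\big\|\,\nu^{N}\big)\\&=I(\hat f,J;D)\ \le\ I(\hat f;D)+H(J).\end{aligned}$$
Finally, $H(J)\le Nh_2(\mathbb E|J|/N)=o(N)$, where $h_2$ is the binary entropy.

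▶ **Fact: $\mu_\Gamma$ is pseudorandom outside an event of probability $o(1)$.**

The family $\mathcal C_s$ has VC dimension $O_s((\ell q)^{k-1})=o(N)$. By the Vapnik–Chervonenkis theorem, $\mathbb E\,\mathrm{disc}_s(\hat\nu)\to0$. By convexity, $\mathbb E\,\mathrm{disc}_s(\mu_\Gamma)\to0$ as well. This remains true for some $s=s_N$ that tends to infinity slowly. Markov's inequality then gives an event of probability $1-o(1)$ on which $\mathrm{disc}_{s_N}(\mu_\Gamma)=o(1)$ uniformly. The fact follows because $\mathrm{disc}_s$ is nondecreasing in $s$.

To conclude, let $Y=\mathrm{KL}(\mu_\Gamma\|\nu)-\Lambda m\lambda(\mathrm{acc}_{\mu_\Gamma}(g))$. Apply Proposition A.1 to the value of $\Gamma$ in this event that minimizes $Y$. This shows that $Y\ge-o(1)$ on the event. Elsewhere, $Y\ge-\Lambda m\log v$. Hence $\mathbb EY\ge-o(1)$. Since $\lambda$ is affine and increasing, we obtain $I(\hat f;D)/N\ge\Lambda m\,r(\alpha)-o(1)$. ∎

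### A.2 A regularity lemma

Fix disjoint blocks of positions $E_1,\dots,E_L\subseteq[\ell]$, and let $R\subseteq[L]$. A function is *$R$-multilinear* if it is a sum of terms that each depend on at most one token from each block indexed by $R$, and on no other token. Such a function has degree at most $|R|$. An *$R$-feature* is a function $\mathbf 1[Q\ge0]$ where $Q$ is $R$-multilinear. Fixing all tokens outside the blocks of $R$ turns an $R'$-feature into an $(R\cap R')$-feature.

A *system* $\xi$ assigns to each $R\subseteq[L]$ a finite list $\xi_R$ of $R$-features. Its *size* is the total length of the lists. We evaluate the features at a uniform $X\in\Sigma^\ell$, and write
$$\xi_{\subset R}=(\xi_{R'})_{R'\subsetneq R},\qquad \zeta_R=(\xi_{R'})_{|R'|\le|R|,\ R'\ne R}.$$

**Lemma A.2 (Regularity).** *For all $L$, $s_0$ and $\varepsilon>0$ there is $s=s(L,s_0,\varepsilon)$ with the following property. Every system of size at most $s_0$ extends to a system of size at most $s$ that satisfies*
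$$I(\xi_R;\zeta_R\mid\xi_{\subset R})\le\varepsilon\qquad\text{for all }R\subseteq[L].$$

*Proof.* Put $\Phi_n=\sum_{|R|=n}H(\xi_R\mid\xi_{\subset R})$. Suppose that $R$ violates the inequality. Then $R\neq\emptyset$, because $\xi_\emptyset$ is constant. Let $X'$ denote the tokens outside the blocks of $R$. They are independent of $(\xi_R,\xi_{\subset R})$, so
$$I(\xi_R;\zeta_R\mid\xi_{\subset R},X')=I(\xi_R;\zeta_R,X'\mid\xi_{\subset R})>\varepsilon .$$
Choose $x'$ such that the left side still exceeds $\varepsilon$ given $X'=x'$. For each $R'$ that occurs in $\zeta_R$, restrict the features of $\xi_{R'}$ to $X'=x'$ and append them to $\xi_{R\cap R'}$.

Each $R\cap R'$ is a proper subset of $R$, so this step lowers $H(\xi_R\mid\xi_{\subset R})$ by more than $\varepsilon$. It changes no list indexed by a set of size at least $|R|$. Thus $\Phi_{|R|}$ drops by more than $\varepsilon$, and no $\Phi_n$ with $n>|R|$ increases. The size at most doubles.

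Repeat this step while a violation exists. The vector $(\lfloor\Phi_L/\varepsilon\rfloor,\dots,\lfloor\Phi_1/\varepsilon\rfloor)\in\mathbb N^L$ decreases strictly in lexicographic order. After $t$ steps its entries are at most $2^ts_0/\varepsilon$. The sequences of vectors with these two properties form a finitely branching tree with no infinite branch. By König's lemma, their length is bounded in terms of $L$, $s_0$ and $\varepsilon$ alone. ∎

### A.3 A Shearer-type inequality for pseudorandom distributions

We use the following inequality of Finner (1992). Let $f_1,\dots,f_n\ge0$ be functions of independent random variables, and suppose that each variable is used by at most $\Delta$ of the functions. Then
$$\mathbb E\prod_tf_t^{1/\Delta}\le\prod_t(\mathbb Ef_t)^{1/\Delta}.$$

**Lemma A.3 (Block inequality).** *Fix $k\le h\le L$, and let $\mu$ be pseudorandom. For each $R\subseteq[L]$ of size $h$, let $g_R:\Sigma^\ell\to\mathcal U$ be a function of at most $mv$ $R$-features. Let $z=\Pr(g_R(X)_a=U_a)$, where $(X,U)\sim\mu$ and $R,a$ are uniform. Then*
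$$\mathrm{KL}(\mu\|\nu)\ge\Lambda'\,m\,\lambda(z)-o(1),\qquad\Lambda'=\binom Lk\Big/\binom hk .$$

*Proof.* Fix $\varepsilon>0$. Apply Lemma A.2 to the features that define the $g_R$. This gives a system $\xi$ of size at most $s$, where $s$ does not depend on $N$. Let $\rho$ be the law of $\xi(X)$ for uniform $X$.

*An idealized law.* Define $\bar\rho$ by sampling the $\xi_R$ in order of nondecreasing $|R|$. Each $\xi_R$ is drawn from $\rho(\,\cdot\mid\xi_{\subset R})$, using its own independent seed $\omega_R$. Conditional laws on null events are chosen arbitrarily. By the chain rule and Lemma A.2, $\mathrm{KL}(\rho\|\bar\rho)\le2^L\varepsilon$. By Pinsker's inequality, the two laws are within $\sqrt{2^L\varepsilon}$ in total variation.

Let $\sigma=(\xi_R)_{|R|<k}$. Once $\sigma$ is fixed, the sampling procedure makes each $\xi_R$ a function of the seeds $\omega_K$ with $K\subseteq R$ and $|K|\ge k$. Each such $K$ lies in at most $\Delta=\binom{L-k}{h-k}$ sets of size $h$. Note that $\binom Lh/\Delta=\Lambda'$.

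*A test function.* For $|R|=h$, view $g_R$ as a function of $\xi_R$ and define
$$F_R(u\mid\xi_R)=\prod_{a=1}^m\begin{cases}\alpha&\text{if }u_a=(g_R)_a,\\ \frac{1-\alpha}{v-1}&\text{otherwise.}\end{cases}$$
Let $\bar F_R(u\mid\sigma)$ be its average over the remaining seeds when the sampling procedure is continued from $\sigma$. Both $F_R$ and $\bar F_R$ are probability distributions in $u$, and both are bounded below by $\gamma=\big(\frac{1-\alpha}{v-1}\big)^m$. Put
$$\Psi(\xi,u)=\prod_{|R|=h}\left(\frac{F_R(u\mid\xi_R)}{\bar F_R(u\mid\sigma)}\right)^{1/\Delta}\le\gamma^{-\Lambda'} .$$
Finner's inequality, applied for each fixed $\sigma$, gives $\mathbb E_{\bar\rho}\Psi(\xi,u)\le1$ for every $u$. Under $\nu$ the record is independent of the name, so
$$\mathbb E_\nu\Psi\le1+\gamma^{-\Lambda'}\sqrt{2^L\varepsilon}.\tag{3}$$

*Its value under $\mu$.* By the definition of $z$, the average over $R$ of $\mathbb E_\mu\log F_R$ is $m(\lambda(z)-\log v)$.

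The function $\log(1/\bar F_R)$ takes values in $[0,\log(1/\gamma)]$ and depends only on $(\sigma,u)$. It is therefore constant on each cell of a partition into at most $2^sv^m$ members of $\mathcal C_s$. Pseudorandomness and Gibbs' inequality give
$$\mathbb E_\mu\log(1/\bar F_R)=\mathbb E_\nu\log(1/\bar F_R)+o(1)\ge m\log v-o(1).$$
Hence $\mathbb E_\mu\log\Psi\ge\Lambda'm\lambda(z)-o(1)$. Combining this with (2) and (3) yields
$$\mathrm{KL}(\mu\|\nu)\ge\Lambda'm\lambda(z)-\log\big(1+\gamma^{-\Lambda'}\sqrt{2^L\varepsilon}\big)-o(1).$$
Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### A.4 Proof of Proposition A.1

**Short names.** Take $L=\ell$, $h=j$ and one position in each block. Every function of the tokens in $R$ is then $R$-multilinear. The answers of $g$ when $S=R$ are determined by the $mv$ features "the answer for attribute $a$ is $y$". Lemma A.3 applies with $\Lambda'=\Lambda$.

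**Long names.** We may assume that $\mathrm{KL}(\mu\|\nu)\le C:=\Lambda m\log v$, since otherwise there is nothing to prove. Fix $p'\in(p,1)$ and a large $L$, and put $h=\lceil p'L\rceil$. Choose disjoint blocks $E_1,\dots,E_L$ of size $\lfloor\ell/L\rfloor$ uniformly at random.

For $|R|=h$, let $V$ be the union of the blocks of $R$. For large $N$ we have $j/|V|\le\theta$, where $\theta<1$ depends only on $p$ and $p'$. For each attribute $a$ and value $y\in[v]$, define
$$G_{V,a,y}=\mathbb E_S\,\chi_S,\qquad \chi_S(x)=\mathbf 1[g(a,S,x_S)\le y],$$
where $S$ is a uniform $j$-subset of $V$.

▶ **Fact: $G=G_{V,a,y}$ is close to an $R$-multilinear function.**

Write $G=\sum_{K\subseteq V}G^{=K}$ for the orthogonal Efron–Stein decomposition under the uniform measure, in which $G^{=K}$ depends only on the tokens in $K$. We have $\chi_S^{=K}=0$ unless $K\subseteq S$. By Cauchy–Schwarz,
$$\|G^{=K}\|_2^2\le\Pr(K\subseteq S)\,\mathbb E_S\|\chi_S^{=K}\|_2^2\le\theta^{|K|}\,\mathbb E_S\|\chi_S^{=K}\|_2^2 .$$
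Let $Q_{R,a,y}$ be the sum of the $G^{=K}$ over the sets $K$ that meet each block at most once. This function is $R$-multilinear.

Given $V$, the function $G$ is fixed and the partition of $V$ into $h$ blocks is uniform. A set $K$ is therefore left out with probability at most $|K|^2/h$. Since $\sum_K\|\chi_S^{=K}\|_2^2\le1$,
$$\mathbb E\|G_{V,a,y}-Q_{R,a,y}\|_2^2\le\frac1h\max_{d\ge0}d^2\theta^d=O(1/L).\tag{4}$$

▶ **Fact: replacing $G$ by $Q$ loses little accuracy under $\mu$.**

Draw $\tau$ uniformly in $(0,1)$. The least $y$ with $G_{V,a,y}(x)\ge\tau$ is distributed as $g(a,S,x_S)$ for a uniform $j$-subset $S$ of $V$. Averaged over the blocks, $S$ is a uniform $j$-subset of $[\ell]$. This randomized predictor therefore has accuracy exactly $\mathrm{acc}_\mu(g)$.

Let $g_R(x)_a$ be the least $y$ with $Q_{R,a,y}(x)\ge\tau$, or $v$ if there is none. Then $g_R$ is a function of $mv$ $R$-features. When the entry has law $\nu$, (4) shows that the two predictors disagree with probability at most $\eta_L=C'v/\sqrt L$, where $C'$ depends only on $\theta$. This probability includes the blocks, $R$, $a$ and $\tau$, which are independent of the entry.

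Apply (2), which holds on general probability spaces for bounded $\psi$, to $\log(1/\eta_L)$ times the indicator of disagreement. When the entry has law $\mu$, the predictors disagree with probability at most
$$\delta_L=\frac{C+1}{\log(1/\eta_L)}.$$

We can thus fix the blocks and $\tau$ so that the $g_R$ have accuracy $z\ge\mathrm{acc}_\mu(g)-\delta_L$. Lemma A.3 gives
$$\mathrm{KL}(\mu\|\nu)\ge\frac{\binom Lk}{\binom hk}\,m\,\lambda\big(\mathrm{acc}_\mu(g)-\delta_L\big)-o(1).$$
Let $N\to\infty$, then $L\to\infty$, and finally $p'\downarrow p$. Then $\delta_L\to0$ and the prefactor tends to $p^{-k}=\Lambda$. This proves Proposition A.1 and completes the proof of Theorem 3.2. ∎
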